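# Beyond the Triangle Flip: A Sharp Threshold for Local Moves on Non-Degenerate Directed Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The swap Markov chain on directed graphs with given degrees can be reducible, but one extra move, the reversal of a directed triangle, makes it irreducible for every degree sequence. The swap chain on non-degenerate directed hypergraphs has the same defect. We ask when finitely many extra moves remove it, and we give the exact answer in terms of the allowed tail sizes. If the tail sizes differ by at most three, then moves of absolutely bounded size connect the state space, whatever the degrees and head sizes. If two tail sizes that differ by four or more are allowed, then no finite list of moves works: there are arbitrarily large state spaces with exactly two elements, and these differ in every hyperedge. When the tail sizes differ by at most one, as in e-mail and bill sponsorship networks, five explicit moves suffice, and none of them can be dropped.

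**Keywords:** Directed Hypergraphs · Discrete Tomography · Markov Bases · Markov Chain Monte Carlo · Null Models

## 1 Introduction

A directed hypergraph (dihypergraph) records interactions that go from one group of nodes, the tail, to another, the head. It is *non-degenerate* if the tail and head of each hyperedge are disjoint. To decide whether a feature of an observed dihypergraph is significant, one compares the observation with random non-degenerate dihypergraphs that have the same in- and out-degrees and the same tail and head dimensions.

Abuissa, Riondato, and Upfal [1] draw such samples with DiNgHy, a Markov chain that swaps nodes between two tails or between two heads. The chain need not reach the whole space, so they give sufficient conditions for irreducibility. When the chain is reducible, a hypothesis test may be run against the wrong distribution.

For digraphs there is a better remedy than checking conditions: once triangle reversals are added, the chain is irreducible for all degrees [16]. It is natural to ask what replaces the triangle reversal in a dihypergraph. *For which kinds of hyperedges does a fixed, finite list of local moves work for every degree sequence?*

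**Contributions.** We answer this question for every set of allowed tail dimensions, with no restriction on degrees or head dimensions. The answer depends only on the *span*, which is the largest tail dimension minus the smallest.

- For span at most one, five moves suffice: the two swaps of DiNgHy and three others (Sect. 4). This covers all networks with one node per tail, such as CONGRESS, ENRON, and MATH in [1], and all the synthetic networks of [1], at any density.
- For span at most three, moves of bounded size suffice. The bound is an absolute constant, independent even of the tail dimensions (Sect. 5).
- For any two tail dimensions that differ by at least four, a move may have to change every hyperedge (Sect. 6).

In particular, dihypergraphs with at most four nodes per tail have a finite list of moves, and those with at most five do not. Two technical proofs are deferred to the appendices.

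## 2 Related Work

Swaps connect the binary matrices with given margins [17], and Rao et al. [16] added the triangle move for digraphs. Chodrow and Mellor [4] introduced a swap chain for hypergraphs with roles. Abuissa et al. [1] showed that it can be reducible. Kraakman and Stegehuis [13] found reducible chains on other spaces of dihypergraphs, and mentioned moves on three hyperedges as a possible remedy, without analyzing them.

A non-degenerate dihypergraph is a three-colored grid, and the null model fixes the color counts of each row and column. Deciding whether such a grid exists is NP-hard [6]. Existence is characterized when one color has span one on one side [3], an analogue of Kundu's theorem [14], and when one color has span two on both sides [9]. These results do not address connectivity.

The closest connectivity result is by Aksen et al. [2]. For any number of colors, changes to three columns at a time suffice if *every* color is regular on the columns (see also [18]). For dihypergraphs, this requires all tails to have one size and all heads to have one size. We leave the heads arbitrary, and find exactly how much the tails may vary. Erdős et al. [7] connect the packings of a graph with a perfect matching, assuming degrees at most $n/24$. Markov bases of three-way tables are arbitrarily complicated [5], but that result allows margins that do not arise here.

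We borrow several ideas. Lemma 1 is the exchange argument behind Kundu-type theorems [3, 14]. Walking through improper states goes back to Jacobson and Matthews [12]. The last part of the proof of Thm. 2 reconfigures two disjoint matroid bases, a problem solved in general by Hanaka et al. [11]. Appendix A follows the pattern of Newman's lemma [15]. The example in Sect. 6 is built on a three-direction switching component, a standard object of discrete tomography [10].

## 3 Preliminaries

### 3.1 Dihypergraphs and Local Moves

We represent an edge-ordered non-degenerate dihypergraph by its *role matrix*, which has a row for each node and a column for each hyperedge. An entry is $\mathsf T$, $\mathsf H$, or $\mathsf O$, according to whether the node is in the tail, in the head, or outside. A *line* is a row or a column. The *dimension* of a hyperedge is the sum of its tail and head dimensions.

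The state space $\mathcal D$ of [1] consists of all role matrices with a prescribed number of each symbol in each line. Our positive results also allow empty tails and heads.

A *$k$-move* replaces an element of $\mathcal D$ with another that differs from it in at most $k$ entries. Up to renaming nodes and hyperedges, there are finitely many $k$-moves. So a family of spaces has a finite list of connecting moves exactly when a single $k$ works for the whole family.

**Theorem 1.**

(a) *There is an absolute constant $K$ such that $K$-moves connect every $\mathcal D$ of span at most three.*

(b) *For all $t\ge1$, $s\ge4$, and $N\ge2$, there is a space $\mathcal D$ with $2N+6$ hyperedges, non-empty heads, and tail dimensions $t$ and $t+s$ that has exactly two elements. They differ in every hyperedge.*

### 3.2 Binary Matrices with Given Margins

We write $a^+=\max(a,0)$. A role matrix is determined by the binary matrices $M_{\mathsf H}$ and $M_{\mathsf O}$ that mark two of its symbols. For any two binary matrices $M_{\mathsf H},M_{\mathsf O}$ of the same size, let $\tau=1-M_{\mathsf H}-M_{\mathsf O}$, and call an entry with $\tau=-1$ a *clash*. A pair without clashes is a role matrix.

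**Lemma 1.** *Suppose that the column sums of $\tau$ differ by at most one. Then swaps in $M_{\mathsf H}$ and $M_{\mathsf O}$, each lowering the number of clashes, lead to a pair in which no row of $\tau$ contains both $-1$ and $1$. If the row sums of $\tau$ are non-negative, the result is a role matrix.*

*Proof.* Let $\tau(i,j)=-1$ and $\tau(i,j')=1$. By the column sums, some row $r$ has $\tau(r,j)>\tau(r,j')$. So one of the two matrices has $0$ at $(r,j)$ and $1$ at $(r,j')$. Swap in that matrix on rows $i,r$ and columns $j,j'$. Row $i$ loses a clash, and the number of clashes in row $r$ does not grow. ∎

Fix column sums $\lambda_1\ge\dots\ge\lambda_k$. A vector $x$ is *feasible* if it is the row-sum vector of a binary matrix with these column sums. For each *level* $c\in\{0,\dots,k\}$, let

$$s_x(c)=\sum_{j>c}\lambda_j-\sum_i(x_i-c)^+ .$$

By the Gale–Ryser theorem [8, 17], a non-negative integer vector $x$ is feasible if and only if $s_x(0)=0$ and $s_x(c)\ge0$ for all $c$. A level $c$ is *$x$-tight* if $s_x(c)=0$. Levels $0$ and $k$ are tight for every feasible $x$.

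Row $i$ *can give to* row $j\ne i$ in $x$ if moving one unit from $x_i$ to $x_j$ keeps the vector feasible.

**Lemma 2.** *Let $x$ and $x'$ be feasible.*

(a) *Row $i$ can give to $j$ in $x$ if and only if no $x$-tight level $c$ satisfies $x_i\le c\le x_j$. In particular, it can if $x_i>x_j$.*

(b) *If $c$ is $x$-tight and $x'_j>\max(x_j,c)$ for some $j$, then $x_i>\max(x'_i,c)$ for some $i$.*

(c) *A row that maximizes $x_i$ subject to $x_i>x'_i$ can give, in $x$, to every $j$ with $x_j<x'_j$.*

*Proof.* Moving the unit changes $s_x(c)$ by $[x_i>c]-[x_j\ge c]$, which gives (a). Part (b) follows from $s_{x'}(c)\ge s_x(c)$. Part (c) follows from (a) and (b). ∎

Now take a set of hyperedges with tail dimensions between $t_1$ and $t_2$. Let $x$ be feasible for their head dimensions, and $\tilde x$ for their dimensions. For levels $c<d$, the *overlap* of row $i$ with $(c,d]$ is the signed length

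$$\mu_i=|(0,\tilde x_i]\cap(c,d]|-|(0,x_i]\cap(c,d]| .$$

It is at most $d-c$, with equality exactly when $x_i\le c$ and $\tilde x_i\ge d$.

**Lemma 3.**

(a) *If $c$ is $x$-tight and $d$ is $\tilde x$-tight, then $\sum_i\mu_i\le t_2(d-c)-s_x(d)$.*

(b) *If $c$ is $\tilde x$-tight and $d$ is $x$-tight, then $\sum_i\mu_i\ge t_1(d-c)+s_{\tilde x}(d)$.*

*Proof.* Let $\lambda$ and $\tilde\lambda$ be the sorted head dimensions and dimensions. Then $t_1\le\tilde\lambda_j-\lambda_j\le t_2$ for all $j$, and

$$\sum_i\mu_i=\sum_{c<j\le d}(\tilde\lambda_j-\lambda_j)+s_x(c)-s_x(d)-s_{\tilde x}(c)+s_{\tilde x}(d).\qquad∎$$

## 4 Five Moves for Span One

### 4.1 Connecting the states

**Definition 1.** Choose two parallel lines of a role matrix. Suppose that they read $(a,b),(b,a)$ in two positions, or $(a,b),(b,c),(c,a)$ in three positions, where $a,b,c$ are distinct symbols. A *trade* exchanges the entries of the two lines in these positions.

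Trades preserve all margins, and there are five kinds. The $2\times2$ trades on $\{\mathsf T,\mathsf O\}$ and $\{\mathsf H,\mathsf O\}$ are the swaps of DiNgHy. The others are the $2\times2$ trade on $\{\mathsf T,\mathsf H\}$, the trade on three nodes and two hyperedges, and the trade on two nodes and three hyperedges.

**Theorem 2.** *Trades connect every $\mathcal D$ of span at most one.*

The proof first removes the nodes of out-degree zero. It then uses the tail of one hyperedge as free space for rearranging that hyperedge.

*Proof.* We use induction on the number of lines. A space with at most one row or at most one column has a single element.

*Suppose first that some row $i$ contains no $\mathsf T$.* Let $A,B\in\mathcal D$ differ in this row. Then there are columns $j,j'$ in which it reads $(\mathsf H,\mathsf O)$ in $A$ and $(\mathsf O,\mathsf H)$ in $B$. By the span assumption, neither column has both more $\mathsf H$'s and more $\mathsf O$'s than the other. After possibly exchanging $A$ with $B$ and $j$ with $j'$, column $j'$ has at least as many $\mathsf H$'s as $j$, and at most as many $\mathsf O$'s.

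On columns $j,j'$, the matrix $A$ must then have a row reading $(\mathsf O,\mathsf H)$, or two rows reading $(\mathsf T,\mathsf H)$ and $(\mathsf O,\mathsf T)$. In either case a trade brings row $i$ closer to its value in $B$. Once the two matrices agree in row $i$, we delete it and use induction.

*From now on, every row contains a $\mathsf T$.* Let column 1 have the largest tail. Let $\mathcal H$ be the family of supports of column 1 in binary matrices with the margins of $M_{\mathsf H}$. Define $\mathcal O$ in the same way. Call $(X,Y)\in\mathcal H\times\mathcal O$ *admissible* if $X\cap Y=\emptyset$, and call the remaining rows its *tail*.

Lemma 1, applied to the other columns, shows that every admissible pair is the first column of an element of $\mathcal D$. By induction, all elements with the same first column are connected. So each admissible pair determines a component.

*Claim.* Admissible pairs $(X,Y)$ and $(X-i+f,Y)$ determine the same component. The same holds for an exchange in $Y$.

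By the symmetry between the two pairs, assume that row $f$ has at least as many $\mathsf H$'s as row $i$. Take a matrix with first column $(X,Y)$. Rows $(f,i)$ read $(\mathsf T,\mathsf H)$ in column 1. If they read $(\mathsf H,\mathsf T)$ in some column, one trade suffices.

Otherwise they read $(\mathsf H,\mathsf O)$ in some column $j$. Let $j'$ be a column in which row $i$ has $\mathsf T$. If the two rows read $(\mathsf O,\mathsf T)$ there, we trade on columns $1,j,j'$. In the remaining case they read $(\mathsf T,\mathsf T)$, so some other row $r$ has $\mathsf T$ in $j$ but not in $j'$. Trade on columns $j,j'$ between $r$ and $f$ if $r$ has $\mathsf H$ in $j'$, and between $r$ and $i$ otherwise. This creates a column reading $(\mathsf H,\mathsf T)$. The argument for $Y$ exchanges $\mathsf H$ and $\mathsf O$. The claim follows.

Suppose now that admissible pairs $(X,Y)$ and $(X',Y')$ determine different components, and choose them to minimize $|X\triangle X'|+|Y\triangle Y'|$.

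*Any two such minimizing pairs have the same tail.* Otherwise some $f$ in the first tail lies in, say, $X'$. The difference of two binary matrices witnessing $X,X'\in\mathcal H$ decomposes into simple alternating cycles. Flipping the cycle through $(f,1)$ gives $X-i+f\in\mathcal H$ for some $i\in X\setminus X'$. By the claim, this contradicts minimality.

Hence there is a row $i\in X\cap Y'$. For each $f$ in the common tail,

$$X-i+f\notin\mathcal H\quad\text{and}\quad Y'-i+f\notin\mathcal O,\tag{1}$$

since either exchange would give minimizing pairs with different tails.

Take $M_{\mathsf H}$ with first column $X$ and $M_{\mathsf O}$ with first column $Y'$. On the other columns, the row sums of $\tau$ are non-negative, and that of row $i$ is positive. By Lemma 1 we may assume that these columns have no clashes. One of them, say $j$, has $\mathsf T$ in row $i$. Every $f$ in the common tail also has $\mathsf T$ in column $j$, since otherwise a swap on rows $i,f$ and columns $1,j$ would contradict (1). So column $j$ has a larger tail than column 1, a contradiction. ∎

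To sample, choose two parallel lines and two or three positions uniformly at random, and, if they form a trade, perform it with probability $1/2$. The same choice undoes the trade, so the chain is symmetric. It is aperiodic, and by Thm. 2 it converges to the uniform distribution. The Metropolis–Hastings correction of [1, Sect. 5] turns it into a sampler for edge-unordered dihypergraphs.

### 4.2 Examples that need each move

The ordered pairs of hyperedges

$$(a\to c,\ b\to c),\quad(c\to a,\ c\to b),\quad(a\to b,\ b\to a),\quad(a\to b,\ b\to c)$$

define four spaces with two elements each. These require the first four kinds of trade, in order. On a directed triangle, those four kinds can only permute the hyperedges, so reversing the triangle requires the fifth.

## 5 Bounded Moves for Span Three

Let the tail dimensions lie in $\{t,\dots,t+3\}$. Call a hyperedge *light* if its tail dimension is $t$ or $t+1$, and *heavy* otherwise. By Thm. 2 we may assume that both groups are non-empty. That theorem also connects each group separately, so what remains is to control how the degrees are divided between them.

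### 5.1 Profiles

For a node $i$, let $y_i$ count the light hyperedges whose head contains $i$, and let $v_i$ count the light hyperedges that contain $i$. Let $w_i$ and $u_i$ be the same counts for heavy hyperedges.

**Definition 2.** A *profile* is a quadruple $S=(y,v,w,u)$ of vectors, each feasible for the corresponding column sums, such that $y+w$ is the in-degree sequence, $v+u$ is the degree sequence, and $y\le v$. It is *proper* if also $w\le u$. Row $i$ is *open* in $S$ if $y_i<v_i$.

By Lemma 1, the proper profiles are exactly the profiles of elements of $\mathcal D$. In every profile, the *light count* $v_i-y_i$ and the *heavy count* $u_i-w_i$ sum to the out-degree of $i$. So a row with a negative heavy count is open.

We use three kinds of *transfer* $i\to j$:

- An *H-transfer* moves a unit from $w_i$ to $w_j$, and a unit from $y_j$ to $y_i$.
- A *U-transfer* moves a unit from $u_i$ to $u_j$, and a unit from $v_j$ to $v_i$.
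- A *joint transfer* does both.

A transfer is *feasible* if the four vectors remain feasible. It is a *step* if, in addition, $y\le v$ still holds. Every feasible joint transfer is a step, and steps are reversible. The distance between two profiles is

$$\Delta(S,S')=\|w-w'\|_1+\|u-u'\|_1 .$$

**Lemma 4.** *Any two profiles are joined by a sequence of steps.*

**Lemma 5.** *If two proper profiles are joined by steps, then they are joined by a sequence of proper profiles in which consecutive ones have distance at most $12$.*

**Lemma 6.** *There is an absolute constant $K\ge6$ such that any two proper profiles at distance at most $12$ belong to elements of $\mathcal D$ that differ in at most $K$ entries.*

*Proof (of Thm. 1(a)).* Elements with the same profile are connected by trades, by Thm. 2 applied to each group. Lemmas 4, 5, and 6 connect the different profiles. ∎

Lemmas 5 and 6 are proved in the appendices. The threshold comes from Lemma 4.

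### 5.2 Connecting the profiles

The idea is to take two profiles that cannot be brought closer. Each blocked transfer reveals a tight level. We find two tight levels with room for only $t+2$ rows to stretch between them, apart from one special row. We then exhibit $t+3$ such rows.

*Proof (of Lemma 4).* Suppose that there are several components under steps. Call $S,S'$ a *closest pair* if they lie in different components and minimize $\Delta$. Choose a closest pair with the least *energy* $\|y\|_2^2+\|y'\|_2^2$. Put

$$N_H=\{i:w_i>w'_i\},\qquad P_H=\{i:w_i<w'_i\},$$

and define $N_U,P_U$ in the same way from $u,u'$. An H- or U-transfer that moves at least one of its two rows toward the other profile does not increase $\Delta$.

We have $w\ne w'$. Otherwise, let $i\in N_U$ maximize $u_i$ and let $j\in P_U$ maximize $v_j$. The U-transfer $i\to j$ at $S$ is feasible by Lemma 2(c). It is a step because $v_j>v'_j\ge y'_j=y_j$, and it lowers $\Delta$.

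**Phase 1: rows that cannot be open.** Let $c$ be the largest $w$-tight level with $c\le\max_{j\in P_H}w_j$, and let

$$D=\{i\in N_H:w_i>c\}.$$

By Lemma 2(b), $D$ is non-empty. Every row with $w_i>c$ can give, in $w$, to every other row of $P_H$.

*No $i\in D$ is open in $S$.* Otherwise the H-transfer from $i$ to a row of $P_H$ maximizing $y$ would be a step lowering $\Delta$. It follows that $v_i=y_i<y'_i\le v'_i$, so $D\subseteq N_U$. Exchanging $S$ and $S'$ gives an analogous set $D'\subseteq P_H\cap P_U$.

Choose $n\in D$ maximizing $u_n$, and $p\in D'$ maximizing $u'_p$. If $y_p\le y_n$, then $y'_n>y'_p$. So, by symmetry, we may assume that

$$y_p>y_n=v_n .$$

Let $m\in N_U$ maximize $v'_m$. *Row $m$ is not open in $S'$.* Otherwise the U-transfer at $S'$ to $m$, from a row of $P_U$ maximizing $u'$, would be a step lowering $\Delta$. It follows that $y'_m=v'_m>v_m\ge y_m$, so $m\in N_H$.

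The arguments that these rows are not open apply to every closest pair. Hence:

- **(I)** If $r$ is open in $S$, the U-transfer $n\to r$ at $S$ is infeasible.
- **(II)** If $r$ is open in $S'$, the U-transfer $p\to r$ at $S'$ is infeasible.
- **(III)** If $r$ is open in $S'$, the H-transfer $r\to m$ at $S'$ is infeasible.

Indeed, each would be a step that does not increase $\Delta$. The first two would open $n$ or $p$ without changing $D$ and $D'$. The third would open $m$ without changing $N_U$ and $v'$.

The joint transfer $n\to p$ at $S$ would lower $\Delta$, and it keeps $w$, $y$, and $v$ feasible. So it fails in $u$. If $a$ is the smallest $u$-tight level with $a\ge u_n$, we get

$$c<w_n\le u_n\le a\le u_p .$$

Call a row $i\ne p$ *long* if $w_i\le c$ and $u_i\ge a$.

**Phase 2: at most $t+2$ rows are long.** Consider the overlaps of $(w,u)$ with $(c,a]$. We first show that none is negative.

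A row $r$ with negative overlap has $u_r<w_r$, $u_r<a$, and $w_r>c$. It is open, and $n$ can give to it in $u$. By (I), $r$ cannot give to $n$ in $v$, so $y_r<v_r\le v_n<y_p$. The H-transfer $r\to p$ at $S$ is then a step. It does not increase $\Delta$, and it lowers the energy because $y_p\ge y_r+2$. This is a contradiction.

By Lemma 3(a), the overlaps sum to at most $(t+3)(a-c)-s_w(a)$. If $t+3$ rows were long, then $a$ would be $w$-tight and $p$ would have overlap zero. Since $u_p\ge a$, this gives $w_p\ge a>c$, contrary to the choice of $c$.

**Phase 3: a way to count long rows.** Define three more levels:

- $b$ is the smallest $u'$-tight level with $b\ge u'_p$;
- $\alpha$ is the largest $v'$-tight level with $\alpha\le v'_p$;
- $\beta$ is the smallest $y'$-tight level with $\beta\ge y'_m$.

We have $a\le u_p<u'_p\le b$. Since $m$ can give to $p$ in $v'$, we also have $\alpha<v'_m=y'_m\le\beta$. Call a row $i\ne p$ a *candidate* if $w_i\le c$ and $u'_i\ge b$.

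The rows of $D$ satisfy $u'_i<u_i\le a$. Therefore

$$i\in N_H\ \text{ and }\ \max(u_i,u'_i)>a\quad\Longrightarrow\quad w_i\le c .\tag{2}$$

In each case of Phase 4 we will verify, before using the results of this phase, that

$$r\notin N_H,\ \ r\text{ open in }S',\ \text{ and }\ y'_r<\beta\quad\Longrightarrow\quad w_r\le c .\tag{3}$$

Assume (3) for now. Let $L$ be the set of rows for which $(y',v')$ has positive overlap with $(\alpha,\beta]$. Lemma 3(b) gives $|L|\ge t$, and also

$$|L|=t\quad\Longrightarrow\quad\beta\text{ is }v'\text{-tight, and }v'_r\ge\beta\text{ for all }r\in L .\tag{4}$$

Each $r\in L$ is open in $S'$, so it differs from $p$ and $m$. It has $y'_r<\beta$ and $v'_r>\alpha$. Thus it can give to $p$ in $v'$, and (II) forces $u'_r\ge b$. By (2) and (3), *every row of $L$ is a candidate.*

Next let $g(x)=|(0,x]\cap(a,b]|$. Since $a$ is $u$-tight and $b$ is $u'$-tight,

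$$\sum_i\bigl(g(u'_i)-g(u_i)\bigr)=-s_{u'}(a)-s_u(b)\le0 .$$

The term of $p$ is positive. A candidate that is not long has term $b-a$, and no term is below $-(b-a)$. So the set $R$ of rows with a negative term is strictly larger than the set of candidates that are not long.

Each $r\in R$ lies in $N_U$ and has $u_r>a$ and $u'_r<b$. In particular, it is not a candidate. If $r\in N_H$, it is long by (2). Otherwise $y'_r\le y_r\le v_r<v'_r\le v'_m\le\beta$, and it is long by (3). We conclude:

> If there are $k$ candidates, then at least $k+1$ long rows are candidates or members of $R$.

**Phase 4: at least $t+3$ rows are long.**

*Case 1: $\beta>y'_p$.* The joint transfer $p\to m$ at $S'$ would lower $\Delta$, and it keeps $y'$, $v'$, and $w'$ feasible. So it fails in $u'$, which gives $u'_m\ge b$. By (2), $m$ is a candidate.

If $r$ is as in (3), then $m$ can give to $r$ in $y'$. By (III), $r$ cannot give to $m$ in $w'$. Hence $w_r\le w'_r\le w'_m<c$, which proves (3).

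It now suffices to find $t+2$ candidates. If $|L|>t$, the set $L\cup\{m\}$ provides them. If $|L|=t$, let $q\in P_U$ maximize $u'_q$. By Lemma 2(c), $q$ can give to $m$ in $u'$, so $u'_q>b$ and $q\ne p$. Likewise $m$ can give to $q$ in $v'$, so (4) gives $v'_q<\beta$ and $q\notin L$. Since $y'_q<\beta$, row $m$ can also give to $q$ in $y'$.

The joint transfer $q\to m$ at $S'$ would lower $\Delta$, so it must fail in $w'$. Thus $w'_q\le w'_m<c$. This gives $w_q\le c$ if $q\notin N_H$, and (2) gives it otherwise. So $L\cup\{m,q\}$ consists of $t+2$ candidates.

*Case 2: $\beta\le y'_p$.* Since $\alpha<\beta\le v'_p$, the level $\beta$ is not $v'$-tight. By (4), $|L|\ge t+1$.

We have $y_p>y'_p\ge\beta$, so Lemma 2(b) yields a row $z\in N_H$ with $y'_z>\beta$. As $v'_z>v'_m$, this row is not in $N_U$. It is therefore not in $D$, and $w_z\le c$. Moreover,

$$v_z\ge v'_z\ge y'_z>y_z\qquad\text{and}\qquad v_z>v'_m\ge v'_n>v_n .$$

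So $z$ is open in $S$ and can give to $n$ in $v$. By (I), $u_z\ge a$. Thus $z$ is long, and it belongs to neither $L$ nor $R$.

Let $r$ be as in (3), so that $y'_z\ge y'_r+2$. If feasible, the H-transfer $r\to z$ at $S'$ would be a step that lowers the energy without increasing $\Delta$. So it fails in $w'$, and $w_r\le w'_r\le w'_z<c$. This proves (3).

All rows of $L$ are candidates, and $R$ outnumbers the candidates that are not long. So $L\cup R$ contains at least $t+2$ long rows, and $z$ is one more.

Both cases contradict Phase 2. ∎

The three symbols are interchangeable, and so are rows and columns. This gives the following extension.

**Corollary 1.** *Theorems 1(a) and 2 remain true if the span is measured on any one of these sequences instead of the tail dimensions: head dimensions, dimensions, out-degrees, in-degrees, or degrees.*

## 6 Unbounded Moves for Span Four

We construct a space in which each node has at most two possible states, and the hyperedges force all nodes with two states to switch together.

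*Proof (of Thm. 1(b)).* We first use tail dimensions $0$ and $s$. Each node has a label $(\alpha,\beta)$ with $\alpha\le\beta$, and a state $\varepsilon\in\{0,1\}$. There are $2N+4$ *main* nodes:

| Labels | State |
|---|---|
| $(k,k+4)$ for $1\le k\le N$; $\ (N+1,N+4)$; $\ (N+2,N+3)$ | $\varepsilon\equiv\alpha\pmod 2$ |
| $(k+2,k+2)$ for $1\le k\le N$; $\ (1,4)$; $\ (2,3)$ | $\varepsilon\equiv\alpha+1\pmod 2$ |

Among these nodes, each of the following values occurs exactly twice, once in each state:

- each value $1,\dots,N+2$ of $\alpha$;
- each value $3,\dots,N+4$ of $\beta$;
- each value of $\alpha+\beta$ in $\Sigma=\{5,\,2N+5\}\cup\{6,8,\dots,2N+4\}$.

Join the two nodes that share each value. The resulting graph $\Gamma$ is connected. Indeed, $(k+2,k+2)$ is adjacent to $(k,k+4)$ and to the other node with $\alpha=k+2$. This gives two paths, one for each parity of $k$, and they are linked through $(1,4)$ and $(2,3)$.

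The hyperedges are $e_1,\dots,e_{N+4}$ and $f_\sigma$ for $\sigma\in\Sigma$. A node belongs to:

- the head of $e_j$ if $j\le\alpha-\varepsilon$;
- the tail of $e_j$ if $\alpha-\varepsilon<j\le\beta-\varepsilon$;
- the head of $f_\sigma$ if $\sigma<\alpha+\beta+\varepsilon$.

Each $f_\sigma$ has an empty tail.

*Tail dimensions.* Over the main nodes, $\alpha-\varepsilon$ takes the values $0$ and $N+2$ once, and the values $1,\dots,N+1$ twice. The values of $\beta-\varepsilon$ form the same multiset shifted by $2$. So the tails of the $e_j$ contain $1,3,4,\dots,4,3,1$ main nodes. To raise all these numbers to $s$, add *padding* nodes in state $0$, with the labels

- $(\frac13,\frac43)$ and $(N+\frac{10}3,N+\frac{13}3)$, twice each;
- $(\frac13,\frac73)$ and $(N+\frac73,N+\frac{13}3)$, once each;
- $(\frac13,N+\frac{13}3)$, $s-4$ times.

Let $A$ be the resulting role matrix, and $\mathcal D$ its space.

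*The elements of $\mathcal D$.* Give $e_j$ the position $\pi=j$, and $f_\sigma$ the position $\pi=\sigma/2$. Score an entry $0$ if it is $\mathsf T$, $\alpha-\pi$ if it is $\mathsf H$, and $\pi-\beta$ if it is $\mathsf O$. The total score depends only on the margins.

Each entry of $A$ has the highest available score, where $\mathsf T$ is unavailable in the columns $f_\sigma$. So the same is true of every element of $\mathcal D$. An entry can therefore vary only if its highest score is tied. This happens only for main nodes, in the columns $e_\alpha$, $e_\beta$, and $f_{\alpha+\beta}$.

If $\alpha<\beta$, these three entries lie in $\{\mathsf H,\mathsf T\}$, $\{\mathsf T,\mathsf O\}$, and $\{\mathsf O,\mathsf H\}$. The row margins require one of each symbol, so the entries are $(\mathsf H,\mathsf T,\mathsf O)$ or $(\mathsf T,\mathsf O,\mathsf H)$. If $\alpha=\beta$, the two entries are $(\mathsf H,\mathsf O)$ or $(\mathsf O,\mathsf H)$. In both cases the two options are the states $\varepsilon=0$ and $\varepsilon=1$.

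The column margins hold exactly when adjacent nodes of $\Gamma$ have opposite states. Since $\Gamma$ is connected, the only elements of $\mathcal D$ are $A$ and the matrix with all main states reversed. These differ in every column.

Finally, add $t$ nodes that lie in every tail, and one node that lies in every head. Their rows are forced, so the space still has two elements. ∎

No two hyperedges in this example have the same pair of tail and head dimensions. So it is also a counterexample for edge-unordered dihypergraphs.

## 7 Conclusion

A finite list of local moves connects all spaces of non-degenerate dihypergraphs with tail dimensions in a given set exactly when that set has span at most three. For span at most one, adding three small moves to DiNgHy removes every condition on the degrees.

For spans two and three, our proof gives a large constant $K$, so it does not yet yield a practical sampler. We do not know whether the five trades already suffice there. Our results concern irreducibility, and we leave the mixing time of the trade chain open.
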